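\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Gc}{\Gamma_{\mathrm{coh}}}
\newcommand{\Gl}{\Gamma_{\mathrm{link}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\title{Sharp Limits for LP-Based Scheduling in a Quantum Switch\\ with Equal or Small Generation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srikant's LP-based scheduler for a quantum switch stabilizes a fraction $(2C-1)^+$ of a matching polytope that contains the capacity region, where $C$ is the smallest single-node availability. We ask how far this fraction can be improved. For identical nodes that generate entanglement with probability $\lambda\le 1/2$ per slot, the best possible fraction of the polytope is exactly
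\[
1-\frac{(1-\lambda)(1-C)}{1+C-2\lambda}
\]
on every graph, for every buffer size and decoherence probability. This is the efficiency of one isolated link. For nonidentical nodes with generation probabilities at most $1/2$, a polynomial-time algorithm attains the smallest such efficiency, less $5/2$ times the spread of those probabilities. Hence the optimal worst-case fraction tends to $2C/(1+C)$ as the generation probabilities become small, whatever their ratios. Relative to the true capacity region, the same limit applies on large complete bipartite switches to every algorithm that follows the support of an LP extreme point over long frames.
\end{abstract}

\section{Introduction}

A quantum switch serves a pair of users by consuming one stored entanglement at each of two memories. Entanglements are generated at random, the memories are small, and their contents decohere. Bhambay, Vasantam and Walton \cite{BVW} characterized the capacity region and gave an optimal scheduler based on a Markov decision process with exponentially many states.

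Srikant \cite{Srikant} replaced that process by a linear program over a polytope $\mathcal P$ containing the capacity region. His algorithm samples matchings from the LP solution and stabilizes the fraction
\[
\Gc=\min_{uv\in E}(C_u+C_v-1)^+
\]
of $\mathcal P$, where $C_v$ is the probability that a single-node reference chain is nonempty. This \emph{coherence factor} is zero when the availabilities are at most $1/2$. Part of the loss is due to the analysis, part to the algorithm, and part to the LP itself. Our aim is to find the part that cannot be removed.

Related questions arise in continuous-time matching with abandonment, where LP-guided random routing gives constant-factor guarantees \cite{Collina,AS}. Arnosti, Niazadeh, Nuti and Simon \cite{ANNS} obtain the optimal factor $1/2$ against an omniscient benchmark, for all abandonment rates. He, Wei and Xu \cite{HWX} obtain a fraction $1-O(s^{-1/2})$ of the fluid LP when arrival rates are scaled by $s$, and $1-O(1/s)$ in general position, with constants that depend on the instance. Yan and Varma \cite{YV} show that the optimal throughput is NP-hard to approximate within a small constant. Two nodes joined by one edge form a double-ended queue, which is well understood; see \cite{KG,Mai}. To our knowledge, the exact worst-case gap of the LP on a network of finite, decohering memories had not been determined.

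Let $\gamma_v$ be the fraction of generated entanglements that can be used on an isolated edge joining two copies of node $v$, and let $\Gl=\min_v\gamma_v$. We prove the following.
\begin{itemize}
\item \emph{Impossibility.} With identical nodes, no scheduler stabilizes more than the fraction $\gamma$ of $\mathcal P$. On large complete bipartite graphs, algorithms that follow the support of an LP extreme point over long frames are asymptotically limited to the fraction $\gamma$ of the true capacity region. The algorithm of \cite{Srikant} is limited to the fraction $C$ there, for every frame length (Theorem~\ref{thm:limit}).
\item \emph{A matching algorithm.} Suppose the graph is bipartite or all generation probabilities are at most $1/2$. Then a polynomial-time algorithm stabilizes every fraction of $\mathcal P$ below $\Gl-\frac52(\lmax-\lmin)$. Buffer sizes and decoherence probabilities may differ arbitrarily between nodes, and the frame length does not depend on the number of nodes (Theorem~\ref{thm:main}).
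\item \emph{The size of the improvement.} For identical nodes in this range with $C>1/2$, the loss $1-\Gc$ is between two and four times the optimal loss. The ratio tends to four as the memories improve (Section~\ref{sec:param}).
\end{itemize}

The bounds meet when the generation probabilities are equal, and in the limit of short slots, where they are all small. We do not determine the optimal factor when they are both large and unequal. The impossibility results also leave room for other kinds of efficient algorithms to do better relative to the true capacity region.

The proof in \cite{Srikant} bounds the probability that two memories are nonempty together. We avoid this quantity by comparing with a rule whose service probabilities are \emph{affine} in the indicators of nonemptiness. One linear system then cancels all dependence on the state. Its solution puts prices on stored entanglements, and the algorithm is maximum weight matching net of these prices. Scoring a match by its reward minus two node values, with the values fixed by a balance equation, also appears in \cite{ANNS}. Acting greedily on a sum of single-node value functions is a standard device \cite{AM}. The reference chain, the frames and the final Lyapunov argument come from \cite{Srikant}.

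\section{System Model and Problem Formulation}

We use the model of \cite{Srikant}. The switch is a graph $G=(V,E)$ without isolated nodes. Node $v$ has buffer size $B_v\ge1$, generation probability $\lambda_v\in(0,1)$ and decoherence probability $\mu_v\in(0,1)$. It holds $L_v(t)$ entanglements at the start of slot $t$. Edge $e$ has a request queue $R_e(t)$, with i.i.d.\ arrivals of mean $\nu_e$ and finite variance that join at the end of each slot. All primitive random variables are independent.

In each slot the scheduler picks a matching. A chosen edge is served, written $S_e(t)=1$, if it has a request and both endpoints are nonempty. Service removes one request and one entanglement at each endpoint. If $N_v(t)$ entanglements remain, then
\[
K_v(t+1)\sim\mathrm{Binom}(N_v(t),1-\mu_v),\qquad
L_v(t+1)=\min\{B_v,\,K_v(t+1)+Y_v(t+1)\},
\]
where $Y_v(t+1)$ is Bernoulli$(\lambda_v)$. We call $K_v$ the \emph{stock} and $Y_v$ the \emph{arrival}. A scheduler \emph{stabilizes} $\nu$ if the time-averaged expected request backlog is bounded.

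The capacity region $\mathcal C$ consists of the vectors strictly dominated by the stationary service rates of some randomized rule based on $L(t)$ alone, with requests always waiting. An algorithm is \emph{$\alpha$-throughput optimal} if it stabilizes every $\nu\in\alpha\mathcal C$. With $Co(\mathcal M)$ the matching polytope, the relaxation in \cite{Srikant} is
\[
\mathcal P=\Big\{x\in Co(\mathcal M):\sum_{e\in\delta(v)}x_e\le\lambda_v\ \ \forall v\Big\},
\qquad \LP(w)=\max_{x\in\mathcal P}w\cdot x .
\]
Write $\lmax$ and $\lmin$ for the largest and smallest $\lambda_v$. We use three known facts.
\begin{enumerate}
\item[(F1)] $\mathcal C\subseteq\mathcal P$ \cite[proof of Theorem 1]{Srikant}.
\item[(F2)] Each extreme point of $\mathcal F=\{z\ge0:\sum_{e\in\delta(v)}z_e\le1\ \forall v\}$ is supported on node-disjoint single edges of value $1$ and odd cycles with edge values $1/2$ \cite{Balinski}.
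\item[(F3)] If $G$ is bipartite or $\lmax\le2/3$, nonnegativity and the degree constraints describe $\mathcal P$. The first case follows from (F2), and the second is in \cite[Section 3.3]{Srikant}.
\end{enumerate}

\subsection{The Reference Chain and the Value of Stock}

Fix a node and drop its subscript. Its \emph{reference chain} has the dynamics above with $N=(L-\tilde S)^+$, where the service attempts $\tilde S$ are i.i.d.\ Bernoulli$(\lambda)$. In steady state let $C=\PP(L>0)$ and $c=\PP(K>0)$. Then $0<c<1$ and $1-C=(1-\lambda)(1-c)$. Define the \emph{link efficiency}
\begin{equation}\label{eq:gamma}
\gamma=1-\frac{1-C}{1+c}=1-\frac{(1-\lambda)(1-C)}{1+C-2\lambda}.
\end{equation}
Since $c>0$ and $0\le C-c\le\lambda$,
\begin{equation}\label{eq:sandwich}
\max\Big\{C,\ \frac{2C}{1+C}-\lambda\Big\}\le\gamma\le\frac{2C}{1+C}.
\end{equation}

The stock is an irreducible chain on $\{0,\dots,B\}$, and the long-run service rate is $\lambda C$. So there is a function $h$ with $h(0)=0$ that solves the Poisson equation
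\begin{equation}\label{eq:poisson}
\E\big[\tilde S\,\mathbf 1\{L>0\}+\bar h((L-\tilde S)^+)\mid K=k\big]=h(k)+\lambda C,
\qquad \bar h(n):=\E\,h(\mathrm{Binom}(n,1-\mu)).
\end{equation}
Let $m(k)=\bar h(k)-\bar h(k-1)$.

\begin{lemma}\label{lem:value}
For $1\le k\le B$, we have $0\le h(k)-h(k-1)\le1$ and $0\le m(k)\le m(1)=c$.
\end{lemma}
\begin{proof}
Run the reference chain from $k-1$ ordinary entanglements and add one tagged entanglement. The tag is lost if it decoheres or if the ordinary count reaches $B$. It is used if, before that, a service attempt finds the ordinary count at zero. The total count is then a reference chain started from $k$.

Iterate \eqref{eq:poisson} for both chains and subtract. The tag eventually disappears, so $h(k)-h(k-1)$ is the probability that it is used, starting just before arrivals. Likewise, $m(k)$ is this probability starting just before decoherence.

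Couple the ordinary chains from $0$ and from $k-1$ with common arrivals, attempts and decoherence coins, so that the first never exceeds the second. Give the two tags the same lifetime. If the tag is used in the second system, it is used no later in the first. Hence $m(k)\le m(1)$. Finally, \eqref{eq:poisson} at $k=0$ reads $\lambda^2+\lambda(1-\lambda)m(1)=\lambda C$, so $m(1)=c$.
\end{proof}

\section{Limits on the Achievable Throughput}

Call an algorithm \emph{LP-supported with frame length $T$} if, every $T$ slots, it picks an extreme point of $\mathcal P$ and serves only edges in its support until the next pick. It may otherwise use any information and any amount of computation. Call an algorithm \emph{rate-limited} if it schedules each node $v$ with probability at most $\lambda_v$, conditionally on the whole history and the current state. The algorithm of \cite{Srikant} is rate-limited for every $T$. It is also LP-supported when its solver returns a basic solution.

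\begin{theorem}\label{thm:limit}
Suppose all nodes have the same parameters $(\lambda,\mu,B)$.
\begin{enumerate}
\item[(a)] On any graph, from any state and under any scheduler, each edge is served at most $\lambda\gamma T+B$ times in expectation in $T$ slots. Hence for $\alpha>\gamma$, some $\nu\in\alpha\mathcal P$ cannot be stabilized.
\end{enumerate}
Now let $G=K_{n,n}$, with $n$ large enough that $\sigma_n:=1-(2n\lambda)^{-1/2}>0$.
\begin{enumerate}
\item[(b)] No LP-supported algorithm with frame length $T$ is $\alpha$-throughput optimal for $\alpha>(\gamma+B/(\lambda T))/\sigma_n$.
\item[(c)] No rate-limited algorithm is $\alpha$-throughput optimal for $\alpha>C/\sigma_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: A potential for one edge.} Fix $e=uv$. Extend $h$ and $\bar h$ as constants beyond $B$, and put
\[
W(k,l)=\min(k,l)+\frac{h(|k-l|)}{1+c},\qquad
\bar W(k,l)=\min(k,l)+\frac{\bar h(|k-l|)}{1+c}.
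\]
By Lemma~\ref{lem:value}, both are nondecreasing in each argument and lie in $[0,B]$ on $\{0,\dots,B\}^2$. Both increase by one when both arguments do. Therefore, whatever other edges are served,
\[
S_e+\bar W(N_u,N_v)\le\bar W(L_u,L_v).
\]
Protecting $\min(N_u,N_v)$ entanglements at each endpoint from decoherence can only increase $W$. So the next stocks satisfy
\[
\E[W(K_u,K_v)\mid N]\le\bar W(N_u,N_v).
\]
For the arrival phase, suppose $K_v=j$ and $K_u=j+k$ with $k\ge0$. Monotonicity gives
\[
\bar W(L_u,L_v)\le j+\bar W\big(\min(B,k+Y_u),Y_v\big).
\]
If $k=0$, the last term has mean $\lambda^2+2\lambda(1-\lambda)c/(1+c)=\lambda\gamma$. If $k>0$, apply \eqref{eq:poisson} with $Y_v$ in the role of $\tilde S$. The mean is then
\[
\lambda+\frac{h(k)-\lambda(1-C)}{1+c}=\frac{h(k)}{1+c}+\lambda\gamma .
\]
In both cases $\E[\bar W(L_u,L_v)\mid K]\le W(K_u,K_v)+\lambda\gamma$. Chaining the three phases over $T$ slots gives the bound in (a). The vector equal to $\lambda$ on $e$ and zero elsewhere lies in $\mathcal P$, which gives the second claim in (a).

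\textit{Step 2: The capacity of $K_{n,n}$.} In each slot, serve a uniformly random maximum matching of the nonempty nodes. Its size is at least $\min(X,X')$, where $X$ and $X'$ count the arrivals on the two sides. By Cauchy--Schwarz,
\[
\E\min(X,X')=n\lambda-\tfrac12\E|X-X'|\ge n\lambda-\sqrt{n\lambda/2}=n\lambda\sigma_n .
\]
The empty state is reachable from every state, so the stationary distribution is unique. By symmetry, all edges then have equal rates. Thus $\mathcal C$ contains every uniform vector of total rate less than $n\lambda\sigma_n$.

\textit{Step 3: The two classes.} By (F2) and (F3), every extreme point of $\mathcal P$ is supported on a matching. Applying (a) in each frame bounds the total service rate of an LP-supported algorithm by $n(\lambda\gamma+B/T)$. This proves (b).

For (c), fix a node and let $S$ indicate that it is served. When $L>0$,
\[
S+\bar h(L-S)=\bar h(L)+S(1-m(L)),\qquad 1-m(L)\ge0 .
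\]
The conditional mean of $S$ is at most $\lambda\mathbf 1\{L>0\}$. So \eqref{eq:poisson} gives $\E[S+\bar h(L-S)\mid K]\le h(K)+\lambda C$. Summing over time bounds the node's service rate by $\lambda C$, and the total rate by $n\lambda C$.
\end{proof}

A scheduler is \emph{memory-blind} if it uses only the history of the request queues and its own randomness, as in \cite{Srikant}. The next example shows that for this class, $2C-1$ is the best general guarantee to first order in $1-C$.

\begin{proposition}
Take a triangle of identical nodes with $B=1$, and let $p=\lambda+(1-\lambda)(1-\mu)$. No memory-blind scheduler is $\alpha$-throughput optimal for $\alpha>p^2/(3\lambda^2-2\lambda^3)$. As $\mu\to1$, we have $C\to\lambda$, and this bound tends to $1/(3-2\lambda)\le 2\lambda-1+4(1-\lambda)^2$.
\end{proposition}
\begin{proof}
Condition on the history through the previous service. The nodes are then nonempty with probability at most $p$, independently of each other and of a blind schedule. A matching has at most one edge, so the total rate is at most $p^2$. Serving a uniformly random available edge gives equal rates, with total at least $\PP(\mathrm{Binom}(3,\lambda)\ge2)=3\lambda^2-2\lambda^3$. The limit follows from $\lambda\le C\le p$.
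\end{proof}

\section{Proposed Algorithm and Its Achievable Throughput}

Throughout this section, $G$ is bipartite or $\lmax\le1/2$. Put
\[
\xi=\tfrac52(\lmax-\lmin),\qquad \alpha_*=\Gl-\xi,\qquad \beta=\max_v\frac{1-C_v}{c_v},
\]
and assume $\alpha_*>0$. In particular, $\xi<1$.

\paragraph{Proposed Scheduling Algorithm} At each time $kT$, do the following.
\begin{enumerate}
\item Set $w_e=R_e(kT)\,\mathbf 1\{R_e(kT)\ge T\}$.
\item Choose $x\in\mathcal P$, and numbers $a,b$ for each connected component of its support.

\emph{Case A: $G$ is bipartite or $\lmax\le2/5$.} Let $x$ be an extreme point attaining $\LP(w)$. Take $a=(\lmax-\xi)^+$ and $b=1-\xi-a$.

\emph{Case B: otherwise.} Let $x=\lmin z$, where $z$ is an extreme point of $\mathcal F$ maximizing $w\cdot z$. Take $a=\frac43\lmin$ on triangles and $a=\lmin$ on other components. Take $b=1-a$.
\item On each component, define a stochastic matrix $Q$ and a vector $\bar w$ by
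\[
Q_{vu}=\frac{x_{uv}}{\lambda_v}\ \ (u\ne v),\qquad Q_{vv}=1-\sum_{u\ne v}Q_{vu},\qquad
\bar w_v=\frac1{\lambda_v}\sum_{e\in\delta(v)}w_ex_e,
\]
where $x_{uv}=0$ on non-edges. Solve
\begin{equation}\label{eq:linear}
(b+\beta)q+bQq=b\bar w .
\end{equation}
\item In each slot $t$ of the frame, give each support edge $uv$ with nonempty endpoints the score
\[
w_{uv}-q_u^+\frac{m_u(L_u(t))}{c_u}-q_v^+\frac{m_v(L_v(t))}{c_v}.
\]
Serve a matching of maximum total score among the edges of positive score.
\end{enumerate}

In both cases $a\ge0$, $b>0$ and $a+b\le1$. In Case A, $b=\min(1-\lmax,1-\xi)$. The system \eqref{eq:linear} is strictly diagonally dominant, so it has a unique solution. Some $q_v$ may be negative, and those nodes put no price on their stock.

Each $h_v$ is found once, from a linear system of size $B_v+1$. Each frame needs a degree-constrained LP and the system \eqref{eq:linear}. Each slot needs one maximum weight matching \cite{Edmonds}. The running time per slot is thus polynomial in $|V|$, $\max_vB_v$ and the bit length of the parameters and weights. The algorithm is LP-supported in Case A, and also in Case B when the $\lambda_v$ are equal.

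\subsection{Matchings with Affine Service Probabilities}

The random matchings in this subsection are used only in the analysis. Given $I\subseteq V$ with indicator $(I_v)$, call $v$ \emph{present} if $v\in I$ or $Y_v=1$. Say that $(x,a,b)$ is \emph{realizable} if for every $I$ there is a random matching $M_I$ of present nodes, determined by $(Y_v)_{v\notin I}$ and independent coins, such that
\begin{equation}\label{eq:affine}
\PP(uv\in M_I)=x_{uv}\big(a+b(I_u+I_v)\big)\qquad\forall\, uv\in E.
\end{equation}
It suffices to obtain ``$\ge$'', since edges can then be deleted at random.

\begin{lemma}\label{lem:cycle}
Let the nodes of an odd cycle of length $n$ be present independently, with probabilities $p_v$. If some $p_r\le1/2$, there is a random matching of present nodes that contains each edge $uv$ with probability $p_up_v/2$. If all $p_v=1$, there is one that contains each edge with probability $(n-1)/(2n)$.
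\end{lemma}
\begin{proof}
For the second claim, take a uniformly random maximum matching.

For the first, condition on which nodes other than $r$ are present. If one of them is absent, the present nodes induce disjoint paths. Split their edges into two matchings and choose one uniformly.

Otherwise, let $M_0$ be the perfect matching of the path obtained by deleting $r$, and let $M_1$ consist of the other edges of that path. Then $M_1$ misses both neighbors of $r$. If $r$ is present, use $M_1$ and a uniformly chosen edge at $r$. If $r$ is absent, use $M_0$ with probability $1/(2(1-p_r))$ and $M_1$ otherwise. Each edge of the path is used with probability $1/2$, and each edge at $r$ with probability $p_r/2$.

In either case, each edge receives half the conditional probability that both its endpoints are present.
\end{proof}

\begin{lemma}\label{lem:real}
On each component of the support of $x$, the triple $(x,a,b)$ chosen by the algorithm is realizable.
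\end{lemma}
\begin{proof}
Fix $I$. An edge has \emph{type} $j$ if exactly $j$ of its endpoints lie in $I$.

\textit{Case A.} Since $x/\lmax\in\mathcal F$, it is the mean of a random extreme point $Z$ of $\mathcal F$, which we draw independently of the arrivals. By (F2), $Z$ covers node $v$ with probability $\sum_{e\in\delta(v)}x_e/\lmax\le\lambda_v/\lmax$. Let $p_v$ be the probability that $v$ is present. Set $r_{uv}=p_up_v$ on edges of types 0 and 1, and $r_{uv}=\lmax(2-\lmax)$ on edges of type 2.

In a first stage, choose a matching of present nodes that contains each edge $e$ with conditional probability exactly $Z_er_e$ given $Z$. This is immediate on single edges. Odd cycles occur only if $\lmax\le2/5$. In that case $\frac12\lmax(2-\lmax)\le\frac13$, so Lemma~\ref{lem:cycle} and random deletion suffice. This stage uses only the arrivals at nodes covered by $Z$. Given $Z$, it matches any one node with probability at most $2\lmax$, because $r_e\le2\lmax$.

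In a second stage, each $v\notin I$ that has an arrival and is not covered by $Z$ proposes to at most one neighbor. It chooses $u$ with probability $x_{uv}/\lambda_v$. Each unmatched $u\in I$ accepts one of its proposals uniformly at random.

Consider an edge $uv$ with $u\in I$ and $v\notin I$. Given a $Z$ that does not cover $v$, node $v$ proposes to $u$ with probability $x_{uv}$, independently of the first stage and of the other proposals. The number $X$ of other proposals to $u$ has mean at most $\lmax$. So the proposal fails with probability at most
\[
2\lmax+\E\frac{X}{1+X}\le2\lmax+\tfrac12\E X\le\tfrac52\lmax .
\]
Over both stages, $uv$ is therefore chosen with probability at least
\[
x_{uv}\Big[\frac{\lambda_v}{\lmax}+\Big(1-\frac{\lambda_v}{\lmax}\Big)\Big(1-\tfrac52\lmax\Big)\Big]
=x_{uv}\big[1-\tfrac52(\lmax-\lambda_v)\big]\ge x_{uv}(a+b).
\]
A type 0 edge is chosen with probability $x_{uv}\lambda_u\lambda_v/\lmax\ge x_{uv}(2\lmin-\lmax)^+\ge x_{uv}a$. A type 2 edge is chosen with probability $x_{uv}(2-\lmax)\ge x_{uv}(a+2b)$, since $a+b\le1$ and $b\le1-\lmax$.

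\textit{Case B.} Write $\lambda=\lmin\le1/2$. By ignoring arrivals at random, we may assume that each node outside $I$ is present with probability exactly $\lambda$. The component is a single edge or an odd cycle.

On a single edge, types $0,1,2$ require probabilities $\lambda^2$, $\lambda$ and $\lambda(2-\lambda)\le1$. Choose the edge whenever both endpoints are present.

On a cycle of length at least five, the requirements are half of these. Lemma~\ref{lem:cycle} meets them, because $\frac12\lambda(2-\lambda)\le\frac38<\frac25$.

On a triangle, the requirements are $\frac23\lambda^2$, $\frac12\lambda$ and $\lambda-\frac23\lambda^2\le\frac13$. Among the edges with both endpoints present, choose uniformly one of the lowest type. This gives the following probabilities, each of which is sufficient for $\lambda\le1/2$:
\[
\begin{array}{c|cccc}
 & |I|=0 & |I|=1 & |I|=2 & |I|=3\\ \hline
\text{type }0 & \lambda^2(1-\frac23\lambda) & \lambda^2 & & \\
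\text{type }1 & & \lambda(1-\lambda) & \lambda/2 & \\
\text{type }2 & & & 1-\lambda & 1/3
\end{array}
\]
Here $|I|$ counts only nodes of the triangle.
\end{proof}

\subsection{Achievable Throughput}

Define, with sums over the nodes in the support of $x$,
\[
H(K)=\sum_vq_v^+\frac{h_v(K_v)}{c_v},\qquad
\bar H(N)=\sum_vq_v^+\frac{\bar h_v(N_v)}{c_v},\qquad
\ell(b)=\frac{b\beta}{2b+\beta}.
\]
Let $w(M)$ be the weight of a matching $M$, and let $\chi_M$ indicate the nodes it covers. The total score of $M$ is $w(M)+\bar H(L-\chi_M)-\bar H(L)$. So the algorithm maximizes $w(M)+\bar H(L-\chi_M)$ over matchings of nonempty nodes in the support. The next lemma is the main step.

\begin{lemma}\label{lem:main}
Restrict $x$, $H$ and $\bar H$ to one component. For every stock vector $K$, the matching $M$ that the algorithm chooses in this component satisfies
\[
\E\big[w(M)+\bar H(L-\chi_M)\mid K\big]\ge H(K)+\big(a+b-\ell(b)\big)\,w\cdot x .
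\]
Moreover, $\sum_v\lambda_v|q_v|\le2\,w\cdot x/\beta$.
\end{lemma}
\begin{proof}
Let $I=\{v:K_v>0,\ q_v>0\}$, which we identify with its indicator vector. Present nodes are nonempty. It therefore suffices to prove the first inequality for the matching $M_I$ of Lemma~\ref{lem:real}. Let $S_v$ indicate that $M_I$ covers $v$, and put
\[
s_v=\E S_v,\qquad D_v=\frac{\E\,\bar h_v(L_v-S_v)-h_v(K_v)}{c_v},\qquad
F=b\mathbf 1-(b+\beta)I-bQI .
\]
All expectations are conditional on $K$. By \eqref{eq:affine},
\begin{equation}\label{eq:sv}
s_v\le\lambda_v\big(a+bI_v+b(QI)_v\big).
\end{equation}

\textit{Step 1: Every node satisfies $q_v^+D_v\ge\lambda_vq_vF_v$.} There are three cases.

If $q_v\le0$, then $I_v=0$ and $F_v=b(1-(QI)_v)\ge0$. The left side is zero and the right side is nonpositive.

If $q_v>0$ and $K_v=0$, then $S_v\le Y_v=L_v$. Since $\bar h_v(1)=c_v$, we get $D_v=\lambda_v-s_v$. This is at least $\lambda_vF_v$ by \eqref{eq:sv} and $1-a\ge b$.

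If $v\in I$, then $L_v>0$ and $S_v$ is independent of $L_v$. Hence
\[
\E\,\bar h_v(L_v-S_v)=\E\,\bar h_v(L_v)-s_v\E\,m_v(L_v).
\]
Equation \eqref{eq:poisson} reads $\lambda_v+\E\,\bar h_v(L_v)-\lambda_v\E\,m_v(L_v)=h_v(K_v)+\lambda_vC_v$. Subtracting and using $0\le m_v\le c_v$ gives
\[
D_v=-\lambda_v\frac{1-C_v}{c_v}-(s_v-\lambda_v)\frac{\E\,m_v(L_v)}{c_v}
\ge-\lambda_v\beta-(s_v-\lambda_v)^+ .
\]
By \eqref{eq:sv} and $a+b\le1$, this is at least $-\lambda_v(\beta+b(QI)_v)=\lambda_vF_v$.

\textit{Step 2: The state cancels.} Let $\langle f,g\rangle=\sum_v\lambda_vf_vg_v$. The matrix $Q$ is self-adjoint for this inner product, and $\langle\bar w,\mathbf 1\rangle=2\,w\cdot x$. Pairing \eqref{eq:linear} with $\mathbf 1$ and with $I$ gives, respectively,
\[
\langle q,\mathbf 1\rangle=\frac{2b}{2b+\beta}\,w\cdot x,\qquad
\langle q,F\rangle=b\langle q,\mathbf 1\rangle-b\langle\bar w,I\rangle .
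\]
By \eqref{eq:affine}, $\E\,w(M_I)=a\,w\cdot x+b\langle\bar w,I\rangle$. With Step 1, we obtain
\[
\E\,w(M_I)+\sum_vq_v^+D_v\ \ge\ \E\,w(M_I)+\langle q,F\rangle=\Big(a+\frac{2b^2}{2b+\beta}\Big)w\cdot x .
\]
The last coefficient equals $a+b-\ell(b)$.

\textit{Step 3: The size of $q$.} The matrix $Q$ does not increase the norm $\|f\|=\sum_v\lambda_v|f_v|$. So \eqref{eq:linear} gives $(b+\beta)\|q\|\le2b\,w\cdot x+b\|q\|$. The second claim follows because $b\le1$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose $G$ is bipartite or $\lmax\le1/2$, and that $\alpha_*=\Gl-\frac52(\lmax-\lmin)>0$. Let $\epsilon>0$ and $(1+\epsilon)\nu\in\alpha_*\mathcal P$. Run the proposed algorithm with
\[
T\ge\frac{2(1+\epsilon)\tau}{\epsilon\,\alpha_*},\qquad \tau:=1+\frac2\beta\max_v\frac{B_v}{\lambda_v}.
\]
Then $\mathcal V(R)=\frac12\sum_eR_e^2$ satisfies
\[
\E\big[\mathcal V(R((k+1)T))-\mathcal V(R(kT))\mid L(kT),R(kT)\big]\le-\frac{\epsilon T}{2}\,\nu\cdot R(kT)+J_T,
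\]
where $J_T<\infty$ does not depend on the state. In particular, the algorithm stabilizes $\nu$. By (F1), this covers every $\nu$ with $(1+\epsilon)\nu\in\alpha_*\mathcal C$.
\end{theorem}
\begin{proof}
\textit{Step 1: The gain in one slot.} Let $v$ attain the maximum in the definition of $\beta$. Substituting $\beta=(1-\lambda_v)(1-c_v)/c_v$ gives $\ell(1-\lambda_v)=1-\gamma_v$. Since $\ell$ is increasing,
\[
\ell(1-\lmax)\le1-\Gl .
\]
In Case A, this yields $a+b-\ell(b)\ge1-\xi-(1-\Gl)=\alpha_*$, and we have $w\cdot x=\LP(w)$.

In Case B, $\frac25<\lmax\le\frac12$. Since $\mathcal P\subseteq\lmax\mathcal F$, we have $w\cdot x\ge(\lmin/\lmax)\LP(w)\ge(1-\xi)\LP(w)$. On every component, $a+b=1$ and $b\le1-\lmin\le(1+\xi)(1-\lmax)$. As $\ell$ is increasing and $\ell(b)/b$ is decreasing, $\ell(b)\le(1+\xi)(1-\Gl)$. Finally,
\[
(1-\xi)\big(1-(1+\xi)(1-\Gl)\big)\ge\alpha_*>0 .
\]
In both cases, summing Lemma~\ref{lem:main} over the components gives
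\begin{equation}\label{eq:slot}
\E[w(M)+\bar H(L-\chi_M)\mid K]\ge H(K)+\alpha_*\LP(w).
\end{equation}

\textit{Step 2: The gain in one frame.} An edge of positive score has $w_e>0$, so it has at least $T$ requests at the start of the frame. Every scheduled edge is therefore served, and $N(t)=L(t)-\chi_{M(t)}$. Also, $\E[H(K(t+1))\mid N(t)]=\bar H(N(t))$. By Lemmas~\ref{lem:value} and~\ref{lem:main} and $w\cdot x\le\LP(w)$,
\[
0\le\bar H\le\sum_vq_v^+B_v\le(\tau-1)\LP(w).
\]
Sum \eqref{eq:slot} over the last $T-1$ slots of the frame. Conditionally on the state at time $kT$,
\[
\E\sum_{t=kT}^{(k+1)T-1}w\cdot S(t)\ge(\alpha_*T-\tau)\LP(w)\ge\Big(1+\frac\epsilon2\Big)T\,\nu\cdot w .
\]
The last step uses the choice of $T$ and $\alpha_*\LP(w)\ge(1+\epsilon)\,\nu\cdot w$.

\textit{Step 3: The drift.} Write $R=R(kT)$. Expanding the squares, the drift equals $T\,\nu\cdot R-\E\sum_tR\cdot S(t)$ plus a second-order term. That term is bounded uniformly in the state, because $S_e\le1$ and request arrivals have finite variance. Since $R_e-T\le w_e\le R_e$, Step 2 gives the stated inequality. Summing it over frames bounds the time average of $\E R_e$ whenever $\nu_e>0$. Queues with $\nu_e=0$ never grow.
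\end{proof}

The frame length here depends only on $\epsilon$ and the node parameters. The one that comes out of the mixing argument in \cite{Srikant} is exponential in $|V|$.

\section{The Optimal Factor as a Function of Switch Parameters}\label{sec:param}

Let $\Gamma^*$ be the supremum of all $\alpha$ for which every $\nu\in\alpha\mathcal P$ can be stabilized by some scheduler. No guarantee proved by comparison with $\mathcal P$ can exceed $\Gamma^*$.

\begin{corollary}
(i) If the nodes are identical, and $G$ is bipartite or $\lambda\le1/2$, then $\Gamma^*=\gamma$.

(ii) For arbitrary nodes with $\lmax\le1/2$ and $C=\min_vC_v$,
\[
\Gamma^*\ge\frac{2C}{1+C}-\frac72\lmax .
\]
Every switch of identical nodes with availability $C$ has $\Gamma^*\le2C/(1+C)$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:limit}(a), Theorem~\ref{thm:main} and \eqref{eq:sandwich}. The lower bound in (ii) is trivial when it is nonpositive.
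\end{proof}

In the setting of (i), the gap of the LP does not depend on the graph. If also $C>1/2$, then \eqref{eq:gamma} gives
\[
\frac{1-\Gc}{1-\Gamma^*}=2(1+c)\in(2,4),
\]
which tends to $4$ as $C\to1$ with $\lambda$ fixed. If $C\le1/2$, then $\Gc=0$, while $\Gamma^*\ge C$.

\subsection{Numerical Values}

Let $\lambda\to0$ with $\rho=\mu/\lambda$ and $B$ fixed. After rescaling time, the reference chain becomes a birth--death process with birth rate $1$ and death rate $1+k\rho$ in state $k\ge1$. Thus
\[
\frac1{1-C}=\sum_{k=0}^{B}\prod_{j=1}^{k}\frac1{1+j\rho}.
\]
The table evaluates this limit for identical nodes, at the ratios $\rho$ used in \cite{Srikant}.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$\rho$ & $B$ & Guarantee of \cite{Srikant} & Rate-limited ceiling & Optimal factor\\
 & & $(2C-1)^+$ & $C$ & $2C/(1+C)$\\
\midrule
0.10 & 1 & 0 & 0.48 & 0.65\\
0.10 & 5 & 0.49 & 0.75 & 0.85\\
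0.10 & 25 & 0.54 & 0.77 & 0.87\\
0.05 & 5 & 0.57 & 0.79 & 0.88\\
0.05 & 25 & 0.66 & 0.83 & 0.91\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For equal generation probabilities up to $1/2$, and for arbitrary ones in the limit of short slots, a single link is the worst case for the matching LP of a quantum switch. Its efficiency is attained in polynomial time by pricing stored entanglement. Two gaps remain. We do not know whether the term $\frac52(\lmax-\lmin)$ can be removed; when it is large, $\Gc$ can still be the better guarantee. Our algorithm also does not cover nonbipartite graphs with $\lmax>1/2$.

\end{document}
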